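\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\ldl}{\operatorname{ldl}}
\newcommand{\fil}{\operatorname{fill}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bfseries Symmetric Kernels of Monotone Pairs Can Require Dense Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

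\begin{abstract}
\noindent The Generalized Proximal Point Algorithm of Le, Dao and Th\'era solves a symmetric indefinite system $Ax=b$ by inverting $\gamma A+v$, where the kernel $v$ forms a monotone pair with $A$. For all $\eta,\rho\in(0,1)$, we construct arbitrarily large symmetric $n\times n$ matrices with condition number at most $1+\eta$ and at most $n^\eta$ nonzeros per row, with the following property. For every symmetric linear kernel with contraction factor at most $\rho$, every $LDL^\top$ factorization of $\gamma A+v$ has $\Omega(n^2)$ nonzeros. Without symmetry of the kernel, the same bound holds for the symbolic fill of the symmetrized pattern. With boundedly many nonzeros per row and condition number $O(\log^2n)$, we obtain the bound $n^{2-\eta}$. In contrast, for $\rho$ close enough to $1$, the same matrices admit a nonsymmetric kernel defined by triangular factors as sparse as $A$.
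\end{abstract}

\paragraph{Keywords:} Monotonicity of pairs of operators, warped resolvents, transformed resolvents, symmetric indefinite systems, incomplete factorizations, lower bounds.

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 65F08, 65F50.

\section{Introduction}

We are concerned with how much a well-chosen kernel can simplify the equation
\begin{equation}\label{main}
0=F(x):=Ax-b,
\end{equation}
where $A\in\R^{n\times n}$ is sparse, symmetric and nonsingular, but not monotone. Such equations describe the critical points of nonconvex quadratic functions. Sparse elimination may be expensive for them, since there are sparse patterns with quadratic fill in every ordering \cite{LRT}. The usual remedy is to factor a simpler matrix and to iterate.

Monotonicity of pairs of operators, due to Adly, Cojocaru and Le \cite{ACL}, gives this remedy a general form. One looks for a kernel $v$ that is easier to handle than $F$ and such that $(F,v)$ is monotone. Le, Dao and Th\'era \cite{LDT} combined this notion with the warped resolvents of B\`ui and Combettes \cite{BC} and studied the algorithm
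\[
(\textbf{GPPA}):\quad x_0\in\R^n,\quad x_{k+1}=(\gamma F+v)^{-1}(v(x_k)),\quad k=0,1,2,\dots
\]
They showed that the transformed resolvent $v\circ(\gamma F+v)^{-1}$ is a contraction when the pair is strongly monotone and $v$ is Lipschitz continuous. We call its Lipschitz constant the \emph{contraction factor}.

For symmetric $A$, the kernel proposed in \cite[Lemma~5.1]{LDT} is $v=A+2\mu\Id$ with a small $\mu>0$. The matrix to be inverted then has the same off-diagonal pattern as $A$. Le, Mazgouri and Th\'era \cite{LMT} later obtained other kernels by modifying or diagonalizing $A$. For the large-scale problems envisaged in \cite{LDT}, one would like a kernel for which $\gamma A+v$ has sparse factors. If $A$ is positive definite and well conditioned, then $\gamma A+v$ can even be diagonal (Example~\ref{e:pd}). Does good conditioning also suffice when $A$ is indefinite?

Our first contribution is a negative answer for symmetric kernels. For each fixed bound $\rho<1$ on the contraction factor, there are almost orthogonal matrices with at most $n^{1+\eta}$ nonzeros for which every symmetric kernel needs $\Omega(n^2)$ nonzeros in every $LDL^\top$ factorization of $\gamma A+v$ or of its inverse (Theorems~\ref{t:sym} and~\ref{t:main}). The square factor $L$ may have any pattern and any entries, and need not be triangular. Thus the bound covers incomplete factorizations with arbitrary symmetric pivoting, shifts and dropping rules. In this class, the kernel of \cite{LDT} is optimal in the worst case up to a constant factor.

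Our second contribution concerns nonsymmetric kernels. The quadratic bound persists if $\gamma A+v$ is factored by elimination on its symmetrized pattern (Theorem~\ref{t:fill}). It fails, for $\rho$ close enough to $1$, if the kernel is defined through its factors: replacing the real shift of \cite{LDT} by an imaginary one, and adding a correction term, removes all fill (Theorem~\ref{t:shift}).

The closest earlier result that we know is due to Wathen \cite{Wathen}, who proved that a symmetric splitting matrix giving a contractive iteration must have the inertia of $A$. This does not restrict sparsity, since a diagonal matrix can have any inertia. The bounds of \cite{LRT} concern the pattern of $A$ itself, and so do not apply to approximations of $A$. Our argument uses matrices whose negative eigenspace is large but almost orthogonal to all sparse vectors. The tools for constructing them are known and are credited where they are used. The bounds concern factorizations only; the systems themselves are easy for polynomial iterations (Remark~\ref{r:scope}).

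Section~\ref{sec2} fixes the notation and the measures of cost. Section~\ref{sec3} develops the properties of kernels and subspaces that we need. The lower bounds are proved in Section~\ref{sec4}. Section~\ref{sec5} treats nonlinear kernels and the kernel without fill, and Section~\ref{sec6} lists two open questions.

\section{Notations and background material}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $\nnz$ for the number of nonzero entries. The vector $x_S$ agrees with $x$ on the index set $S$ and vanishes elsewhere. For symmetric matrices, $\preceq$ is the semidefinite order and $|B|=(B^2)^{1/2}$.

After rescaling, we always suppose that the eigenvalues of $A$ lie in
\begin{equation}\label{norm}
[-\kappa,-1]\cup[1,\kappa].
\end{equation}
We denote by $N$ the span of the eigenvectors with negative eigenvalues, by $m$ its dimension, and by $P$ the orthogonal projection onto $N$.

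Given $v:\R^n\to\R^n$ and $\alpha>0$, the pair $(F,v)$ is \emph{$\alpha$-strongly monotone} if
\[
\langle F(x)-F(y),v(x)-v(y)\rangle\ge\alpha\|x-y\|^2\quad\text{for all }x,y\in\R^n,
\]
and \emph{monotone} if this holds with $\alpha=0$. Let $v(x)=Vx$ be linear, let $\gamma>0$, and suppose that $W=A+V/\gamma$ is invertible. The warped and transformed resolvents are then
\[
J^v_{\gamma F}(x)=x-W^{-1}(Ax-b),\qquad T^v_{\gamma F}(y)=(\Id-AW^{-1})(y+\gamma b).
\]

\begin{definition}
Let $\rho\in[0,1)$. A matrix $W$ is \emph{$\rho$-admissible} if it is invertible and $\|\Id-AW^{-1}\|\le\rho$.
\end{definition}

A linear kernel therefore has contraction factor at most $\rho$ exactly when $W$ is $\rho$-admissible. We use two measures of cost. Both are invariant under scaling, so they agree on $W$ and $\gamma A+V$.
\begin{itemize}
\item For symmetric $W$, $\ldl(W)$ is the least value of $\nnz(L)$ over all factorizations $W=LDL^\top$, where $L$ is any real $n\times n$ matrix and $D$ is symmetric and block diagonal with blocks of order at most $2$.
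\item The \emph{graph} of an arbitrary $W$ joins $i\ne j$ when $W_{ij}\ne0$ or $W_{ji}\ne0$. We let $\fil(W)$ be the least value of $n+2e$, where $e$ is the number of edges of a chordal graph on $\{1,\dots,n\}$ containing it. This is the storage needed by symbolic elimination on the symmetrized pattern in the best ordering. It ignores numerical cancellation.
\end{itemize}

\begin{example}\label{e:pd}
If $A$ is positive definite, take $\gamma=1$ and $V=\kappa\Id-A$. The pair is monotone, $W=\kappa\Id$ is $(1-1/\kappa)$-admissible, and $\ldl(W)=\fil(W)=n$.
\end{example}

\begin{example}\label{e:ldt}
The kernel of \cite{LDT} is $V=A+2\mu\Id$ with $0<\mu<1/2$ and $\gamma=1$. The eigenvalues of the symmetric matrix $\Id-AW^{-1}$ are $(\lambda+2\mu)/(2\lambda+2\mu)\in(0,2/3)$, where $\lambda$ runs over the eigenvalues of $A$. Hence $W$ is $\frac23$-admissible. Trivially, $\ldl(W)\le n^2$.
\end{example}

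The following terminology is adapted from \cite{GLR}. A subspace is \emph{$(s,\theta)$-spread} if $\|x_S\|^2\le\theta\|x\|^2$ for all its elements $x$ and all $S$ with $|S|\le s$. If $N$ is $(s,\theta)$-spread, then
\begin{equation}\label{dual}
\|Py\|^2\le\theta\|y\|^2\quad\text{whenever }\nnz(y)\le s.
\end{equation}
Indeed, if $S$ is the support of $y$, then $\|Py\|^2=\langle(Py)_S,y\rangle\le\sqrt\theta\,\|Py\|\|y\|$.

\begin{example}\label{e:exp}
Let $\Delta$ be the Laplacian of a connected $d$-regular graph whose nonzero eigenvalues are at least $\lambda>0$. Then $A=2\Delta/\lambda-\Id$ satisfies \eqref{norm} with $\kappa=4d/\lambda$, which is bounded along a family of expanders. The space $N$ consists of the constant vectors and is $(\theta n,\theta)$-spread for every $\theta$. These projections $P$ also underlie the counterexamples in coarse geometry of \cite{HLS}, which suggested our approach.
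\end{example}

We end this section with a standard estimate.

\begin{lemma}[{\cite[Theorem~II.13]{DS}}]\label{l:gauss}
Let $G$ be a $j\times r$ matrix of independent standard Gaussian entries, and let $t>0$. The event $\|G\|>\sqrt j+\sqrt r+t$ has probability at most $e^{-t^2/2}$. If $j\ge r$, the same bound holds for the event $\sigma_{\min}(G)<\sqrt j-\sqrt r-t$.
\end{lemma}

\section{Admissible Matrices and Spread Subspaces}\label{sec3}

We first describe what an admissible matrix inherits from $A$. Part (ii) below is a quantitative case of the inertia theorem of Ostrowski and Schneider \cite{OS}.

\begin{proposition}\label{p:adm}
Let $W$ be $\rho$-admissible. Then the following hold:
\begin{enumerate}
\item $\langle Ax,Wx\rangle\ge\frac12\|Ax\|^2$ for all $x$, and $\|W\|\le\kappa/(1-\rho)$.
\item $W$ has $m$ eigenvalues, counted with multiplicity, of real part at most $-\frac12$.
\item If $W$ is symmetric and $(B,G)$ is either $(A^{-1},W^{-1})$ or $(A,(1-\rho^2)W)$, then
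\[
B-\rho|B|\preceq G\preceq B+\rho|B|.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Admissibility means that $\|Wx-Ax\|\le\rho\|Wx\|$ for all $x$. This gives the bound on $\|W\|$ and, after squaring,
\begin{equation}\label{sq}
\|Ax\|^2+(1-\rho^2)\|Wx\|^2\le2\langle Ax,Wx\rangle.
\end{equation}

(ii): For $t\in[0,1]$, the matrix $W_t=(1-t)A+tW$ satisfies the first inequality in (i). Let $W_tz=\lambda z$ with $0\ne z\in\mathbb C^n$. Adding this inequality for the real and imaginary parts of $z$ gives
\[
(\re\lambda)\,z^*Az\ge\tfrac12\|Az\|^2.
\]
Since $|z^*Az|\le\|Az\|^2$ by \eqref{norm}, we get $|\re\lambda|\ge\frac12$. By continuity, the number of eigenvalues of $W_t$ in the left half-plane does not depend on $t$. It equals $m$ at $t=0$.

(iii): In both cases,
\begin{equation}\label{rel}
\|(B-G)x\|\le\rho\|Bx\|\quad\text{for all }x.
\end{equation}
In the first case, this follows from $(A^{-1}-W^{-1})A=(\Id-AW^{-1})^\top$. In the second, \eqref{sq} yields
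\[
\|Ax-(1-\rho^2)Wx\|^2=\|Ax\|^2-(1-\rho^2)\big(2\langle Ax,Wx\rangle-(1-\rho^2)\|Wx\|^2\big)\le\rho^2\|Ax\|^2.
\]
By \eqref{rel}, the matrix $(B-G)|B|^{-1}$ has norm at most $\rho$. It is similar to the symmetric matrix $|B|^{-1/2}(B-G)|B|^{-1/2}$, whose eigenvalues therefore lie in $[-\rho,\rho]$. This is the assertion.
\end{proof}

The next statement is the usual separator property of chordal graphs.

\begin{proposition}\label{p:sep}
Let $W\in\R^{n\times n}$, $w=\sqrt{\fil(W)}$ and $1\le s\le n$. There is a partition $S,B_1,\dots,B_g$ of $\{1,\dots,n\}$ such that $|B_i|\le s$, no edge of the graph of $W$ joins two different sets $B_i$, and $(g+1)|S|\le4wn^2/s^2$.
\end{proposition}

\begin{proof}
A chordal graph has a tree decomposition whose bags are cliques \cite[Chapter~12]{Diestel}. Hence the graph of $W$ has a tree decomposition with bags of size at most $w$. Root the tree. While more than $s$ vertices remain, choose a lowest node such that the bags at or below it contain more than $s$ remaining vertices. Put the remaining vertices of its bag into $S$. Each of the other remaining vertices below it occurs only in the subtree of one child. Grouping them by child gives sets of size at most $s$, with no remaining neighbors outside their own set and $S$. Discard all these vertices and repeat. The vertices left at the end form one more set.

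There are at most $n/s$ rounds, so $|S|\le wn/s$. Merge sets of size at most $s/2$ in pairs until at most one such set is left. Then $g+1\le2n/s+2\le4n/s$.
\end{proof}

We now turn to spread subspaces. Their existence goes back to Kashin \cite{Kashin}; we include the standard proof of the form that we need.

\begin{proposition}\label{p:base}
For all integers $1\le r\le q$, there is an $r$-dimensional subspace $N_1\subseteq\R^q$ such that, for all $x\in N_1$ and all nonempty $S$,
\begin{equation}\label{base}
\|x_S\|^2\le\frac{100}{q}\Big(r+|S|\ln\frac{eq}{|S|}\Big)\|x\|^2.
\end{equation}
\end{proposition}

\begin{proof}
If $r>q/100$, any subspace works. Otherwise $q\ge100$; let $G$ be a $q\times r$ Gaussian matrix. By Lemma~\ref{l:gauss} with $t=0.4\sqrt q$, the inequality $\sigma_{\min}(G)\ge\sqrt q/2$ fails with probability at most $e^{-8}$. For a set $S$ of $j$ rows, take $t^2=4j\ln(eq/j)$. The corresponding submatrix satisfies
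\[
\|G_S\|^2\le\big(\sqrt r+3\sqrt{j\ln(eq/j)}\big)^2\le10\big(r+j\ln(eq/j)\big),
\]
except with probability at most $(eq/j)^{-2j}$. There are at most $(eq/j)^j$ such sets. The total probability of failure is thus at most $e^{-8}+\sum_{j\ge1}e^{-j}<1$. Take for $N_1$ the range of a matrix $G$ satisfying all these inequalities.
\end{proof}

To describe a spread subspace by sparse equations, we take tensor powers, as Indyk and Szarek \cite{IS} did for almost Euclidean sections. A \emph{line} in $\{1,\dots,q\}^k$ is a set of $q$ points that differ in a single coordinate. Let $Q_j$ apply the orthogonal projection onto $N_1^\perp$ along every line of direction $j$. The matrices $Q_1,\dots,Q_k$ are commuting orthogonal projections with at most $q$ nonzeros per row. Their common null space $N_k=N_1^{\otimes k}$ has dimension $r^k$. It consists of the arrays whose restriction to every line lies in $N_1$.

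\begin{proposition}\label{p:tensor}
The following hold:
\begin{enumerate}
\item If $N_1$ is $(s,\theta)$-spread, then $N_k$ is $(s^k,k\theta)$-spread.
\item If $p>2$ and $\|x\|_p^2\le a\|x\|^2$ on $N_1$, then $\|x\|_p^2\le a^k\|x\|^2$ on $N_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Let $|S|\le s^k$. As long as some line contains between $1$ and $s$ remaining points of $S$, remove these points. No line is used twice. Suppose that a nonempty set is left. Every line that meets it contains more than $s$ of its points. It therefore meets more than $s$ parallel slices, and its intersection with each of them has the same property in dimension $k-1$. By induction it has more than $s^k$ points, which is impossible. So all of $S$ is removed, and for $x\in N_k$,
\[
\|x_S\|^2\le\theta\sum_{\text{lines }\Lambda}\|x_\Lambda\|^2=k\theta\|x\|^2.
\]

(ii): Write $x=x(u,i)$ with $u\in\{1,\dots,q\}^{k-1}$. We have $x(u,\cdot)\in N_1$ and $x(\cdot,i)\in N_{k-1}$. By the triangle inequality in $\ell_{p/2}$ and induction,
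\[
\|x\|_p^2\le a\Big(\sum_u\Big(\sum_ix(u,i)^2\Big)^{p/2}\Big)^{2/p}\le a\sum_i\|x(\cdot,i)\|_p^2\le a^k\|x\|^2.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec4}

We prove two lower bounds under the following condition, and then construct sparse matrices that satisfy it.

\medskip
\noindent\textbf{Assumption 1}: The symmetric matrix $A$ satisfies \eqref{norm}, $\rho\in(0,1)$, and $N$ is $(s,\theta)$-spread with $1\le s\le n$ and $\theta\le(1-\rho)/(4\kappa)$.

\begin{theorem}\label{t:sym}
Suppose that Assumption 1 holds. Then every symmetric $\rho$-admissible matrix $W$ satisfies
\[
\ldl(W)\ge ms/2\quad\text{and}\quad\ldl(W^{-1})\ge ms/2.
\]
\end{theorem}

\begin{proof}
Let $(B,G)$ be either pair in Proposition~\ref{p:adm}(iii). The negative eigenspace of $B$ is $N$, and the eigenvalues of $|B|$ lie in $[\beta,\kappa\beta]$ for some $\beta>0$. The upper bound on $G$ shows that $G$ is negative definite on $N$. For a unit vector $y$ with $\nnz(y)\le s$, the lower bound and \eqref{dual} give
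\[
\langle Gy,y\rangle\ge(1-\rho)\beta(1-\theta)-(1+\rho)\kappa\beta\theta\ge(1-\rho)\beta\Big(\frac34-\frac12\Big)>0.
\]
Thus both $W$ and $W^{-1}$ have at least $m$ negative eigenvalues, while their quadratic forms are positive on all nonzero vectors with at most $s$ nonzero entries.

Now let $LDL^\top$ be a factorization of one of these two matrices, and let $H$ be the other one. The square matrices $L$ and $D$ are invertible, and
\[
L^\top HL=D^{-1}.
\]
By Sylvester's law of inertia, $D^{-1}$ has at least $m$ negative eigenvalues. So at least $m/2$ of its diagonal blocks have a negative eigenvalue. If $J$ is the index set of such a block, there is a vector $z$ supported in $J$ with $\langle HLz,Lz\rangle<0$. Then $\nnz(Lz)>s$, and the columns of $L$ indexed by $J$ contain more than $s$ nonzeros in total. Summing over these blocks proves the theorem.
\end{proof}

\begin{remark}
For the expanders of Example~\ref{e:exp} and fixed $\rho$, the proof shows that some column of $L$ has $\Omega(n)$ nonzeros. Hence a single negative eigenvalue already rules out every symmetric incomplete factorization with $o(n)$ entries per column.
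\end{remark}

\begin{theorem}\label{t:fill}
Suppose that Assumption 1 holds. Then every $\rho$-admissible matrix $W$, symmetric or not, satisfies
\[
\fil(W)\ge\left(\frac{(1-\rho)\,m\,s^2}{12\,\kappa^{3/2}n^2}\right)^2.
\]
\end{theorem}

\begin{proof}
Take $w$ and $S,B_1,\dots,B_g$ from Proposition~\ref{p:sep}. Let $A_0$ be the block diagonal matrix formed by the principal submatrices of $A$ on the sets $B_i$ and by the identity on $S$. By \eqref{dual}, a unit vector $y$ supported in one $B_i$ satisfies $\langle Ay,y\rangle\ge1-\theta-\kappa\theta\ge\frac12$. Hence
\begin{equation}\label{A0}
\tfrac12\Id\preceq A_0\preceq\kappa\Id.
\end{equation}
The subspace
\[
Y=\{x:\ x_S=0\text{ and }(Wx_{B_i})_S=0\text{ for }i=1,\dots,g\}
\]
has codimension at most $(g+1)|S|\le h:=4wn^2/s^2$. If $x\in Y$, then $Wx_{B_i}$ is supported in $B_i$ for each $i$. Proposition~\ref{p:adm}(i) then gives
\begin{equation}\label{Y}
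\langle A_0x,Wx\rangle=\sum_{i=1}^g\langle Ax_{B_i},Wx_{B_i}\rangle\ge0.
\end{equation}

By Proposition~\ref{p:adm}(ii), $W$ has a real invariant subspace $X$ of dimension $m$ on which its trace is at most $-m/2$. Choose a basis of $X\cap Y$ that is orthonormal for the inner product $\langle A_0\,\cdot,\cdot\rangle$, and extend it to such a basis $x_1,\dots,x_m$ of $X$. At most $h$ of these vectors lie outside $Y$. By \eqref{A0}, $\|A_0x_j\|\le\sqrt\kappa$ and $\|x_j\|\le\sqrt2$. Using \eqref{Y} and the bound on $\|W\|$, we obtain
\[
-\frac m2\ge\operatorname{tr}(W|_X)=\sum_{j=1}^m\langle A_0x_j,Wx_j\rangle\ge-h\,\frac{\sqrt2\,\kappa^{3/2}}{1-\rho}.
\]
Since $8\sqrt2<12$, the claimed bound on $w^2$ follows.
\end{proof}

\begin{theorem}\label{t:main}
Let $\eta\in(0,1)$. In each of the two cases below, there are symmetric matrices $A$ of arbitrarily large order $n$, satisfying \eqref{norm}, such that every $\rho$-admissible $W$ has $\fil(W)\ge\Phi$, and every symmetric $\rho$-admissible $W$ has $\ldl(W)\ge\Phi$ and $\ldl(W^{-1})\ge\Phi$.
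\begin{enumerate}
\item The number $\rho\in(0,1)$ is prescribed, $\kappa=1+\eta$, $A$ has at most $n^\eta$ nonzeros per row, and $\Phi=cn^2$. Here $c>0$ depends only on $\eta$ and $\rho$.
\item We have $\rho=1-n^{-\delta}$ and $\kappa\le10\log_2^2n$, $A$ has at most $d$ nonzeros per row, and $\Phi=n^{2-\eta}$. Here $d$ and $\delta>0$ depend only on $\eta$.
\end{enumerate}
In both cases, $A$ can be taken of the form $A'\oplus A'$.
\end{theorem}

\begin{proof}
We construct $A'$. Passing to $A=A'\oplus A'$ doubles the order and the dimension of the negative eigenspace. It preserves $\kappa$, the number of nonzeros per row, and the property of being $(s,\theta)$-spread.

(i): We use the Chebyshev approximation of the OR function from \cite{NS}. Fix $k\ge2$ so large that $t:=\lceil\frac12\sqrt k\ln(10/\eta)\rceil<\eta k$. Let $C_t$ be the Chebyshev polynomial of degree $t$, and set
\[
h(u)=\frac{C_t\big(\frac{k+1-2u}{k-1}\big)}{C_t\big(\frac{k+1}{k-1}\big)},\qquad f(u)=1+\frac\eta2-\Big(2+\frac\eta2\Big)h(u).
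\]
Then $h(0)=1$, and on $[1,k]$,
\[
|h|\le2\Big(\frac{\sqrt k-1}{\sqrt k+1}\Big)^t\le2e^{-2t/\sqrt k}\le\frac\eta5.
\]
Hence $f(0)=-1$ and $1\le f\le1+\eta$ on $[1,k]$.

Fix $\sigma\in(0,1)$ with $100k\big(\sigma+\sigma\ln(e/\sigma)\big)\le(1-\rho)/8$. For large $q$, put $r=\lfloor\sigma q\rfloor$, take $N_1$ from Proposition~\ref{p:base}, and define
\[
A'=f(Q_1+\dots+Q_k),\qquad n=2q^k.
\]
The sum of the $Q_j$ has eigenvalues in $\{0,1,\dots,k\}$ and null space $N_k$. So $A'$ equals $-\Id$ on $N_k$, and its other eigenvalues lie in $[1,1+\eta]$. Since $f$ has degree $t$, an entry of $A'$ vanishes unless its two indices differ in at most $t$ coordinates. Each row therefore has at most $2^kq^t$ nonzeros, which is at most $n^\eta$ for large $q$.

The function $u\mapsto u\ln(e/u)$ increases on $(0,1]$. By \eqref{base}, $N_1$ is therefore $(r,(1-\rho)/(8k))$-spread. By Proposition~\ref{p:tensor}(i) and $\kappa\le2$, Assumption 1 holds with $s=r^k$ and $m=2r^k$. Since $r^k\ge(\sigma/2)^kn/2$, Theorems~\ref{t:sym} and~\ref{t:fill} give the result.

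(ii): Put $\xi=\eta/22$, $p=2/(1-\xi)$ and $\delta=\xi^2$. Take $N_1$ from Proposition~\ref{p:base} with $r=\lceil q^{1-\xi}\rceil\le2q^{2/p}$. By \eqref{base}, the $j$-th largest squared entry of a unit vector $x\in N_1$ is at most $\frac{100}q(r/j+\ln(eq/j))$. The triangle inequality in $\ell_{p/2}$ yields
\[
\|x\|_p^2\le\frac{100}q\bigg[r\Big(\sum_{j\ge1}j^{-p/2}\Big)^{2/p}+\Big(q\int_0^1\ln^{p/2}(e/u)\,du\Big)^{2/p}\bigg]\le K_p\,q^{-\xi},
\]
where $K_p$ depends only on $p$. Fix $q\ge2$ with $K_p\le q^{\xi^2}$, and let $n_0=q^k$ with $k$ large. H\"older's inequality and Proposition~\ref{p:tensor}(ii) give, for $x\in N_k$,
\[
\|x_S\|^2\le|S|^\xi\|x\|_p^2\le|S|^\xi n_0^{\xi^2-\xi}\|x\|^2.
\]
Thus $N_k$ is $(n_0^{1-3\xi},n_0^{-2\xi^2})$-spread.

Define a symmetric matrix $M$ on $(\R^{n_0})^k$ by
\[
\langle Mx,x\rangle=\sum_{j=1}^k\|Q_jx_j\|^2+\sum_{j=1}^{k-1}\|x_{j+1}-x_j\|^2.
\]
It has at most $d:=q+2$ nonzeros per row, and $\|M\|\le5$. Its null space is $\{(y,\dots,y):y\in N_k\}$, which is spread with the same parameters as $N_k$.

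We claim that the nonzero eigenvalues of $M$ are at least $k^{-2}$. Diagonalizing the $Q_j$ simultaneously splits the quadratic form into forms
\[
\varphi(u)=\sum_{j=1}^k\epsilon_ju_j^2+\sum_{j=1}^{k-1}(u_{j+1}-u_j)^2,\qquad u\in\R^k,\quad\epsilon\in\{0,1\}^k.
\]
If some $\epsilon_i=1$, then $|u_l|\le|u_i|+\sum_j|u_{j+1}-u_j|\le\sqrt{k\varphi(u)}$ for all $l$. If $\epsilon=0$ and $u$ is orthogonal to the constants, then $|u_l|\le\sum_j|u_{j+1}-u_j|\le\sqrt{k\varphi(u)}$. In both cases $\|u\|^2\le k^2\varphi(u)$, which proves the claim.

Set $A'=2k^2M-\Id$, so that $n=2kn_0$. Its negative eigenspace is the null space of $M$, and \eqref{norm} holds with $\kappa=10k^2\le10\log_2^2n$. For large $k$,
\[
m\ge n_0^{1-\xi}\ge n^{1-2\xi},\qquad n_0^{1-3\xi}\ge n^{1-4\xi},\qquad n_0^{-2\xi^2}\le\frac{n^{-\delta}}{4\kappa}.
\]
Hence Assumption 1 holds with $s=n^{1-4\xi}$. The bound in Theorem~\ref{t:sym} is at least $n^{2-6\xi}/2$, and the bound in Theorem~\ref{t:fill} is at least $n^{2-20\xi-2\xi^2}/(144\kappa^3)$. Both exceed $n^{2-22\xi}=n^{2-\eta}$ for large $k$.
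\end{proof}

\begin{remark}\label{r:scope}
\begin{enumerate}
\item By Example~\ref{e:ldt}, the order $n^2$ in Theorem~\ref{t:main}(i) is attained by the kernel of \cite{LDT} whenever $\rho\ge2/3$.
\item The theorem does not say that \eqref{main} is hard to solve. The normal-equation step $x\mapsto x-\kappa^{-2}A(Ax-b)$ is a warped resolvent with $W=\kappa^2A^{-1}$. It has contraction factor at most $1-\kappa^{-2}$ and needs no factorization. Representations of $L$ as a product of several sparse matrices are also outside the scope of the theorem.
\end{enumerate}
\end{remark}

\section{Applications}\label{sec5}

\subsection{Nonlinear Kernels}

The linear rate in \cite[Theorems~4.2 and~4.5]{LDT} is $(1+\alpha\gamma\ell^{-2})^{-1}$, where $\alpha$ is the modulus of the pair and $\ell$ is the Lipschitz constant of a possibly nonlinear kernel. Our bounds apply to the Jacobians of such kernels, which exist almost everywhere.

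\begin{corollary}
Let $A$, $\rho$ and $\Phi$ be as in either case of Theorem~\ref{t:main}. Let $v$ be $\ell$-Lipschitz continuous with $(F,v)$ $\alpha$-strongly monotone, and let $V$ be the Jacobian of $v$ at a point of differentiability.
\begin{enumerate}
\item If $\gamma>0$ and $(1+\alpha\gamma\ell^{-2})^{-1}\le\rho$, then $\fil(\gamma A+V)\ge\Phi$. If moreover $V$ is symmetric, then $\ldl(\gamma A+V)\ge\Phi$.
\item If $\alpha\ge\ell\|A\|\sqrt{1-\rho^2}$, then the same conclusions hold for $V$ in place of $\gamma A+V$.
\end{enumerate}
\end{corollary}

\begin{proof}
Differentiation gives $\|V\|\le\ell$ and $\langle Ax,Vx\rangle\ge\alpha\|x\|^2$ for all $x$. In particular, $V$ is invertible.

(i): As in \cite[Proposition~3.4]{LDT},
\[
\|(\gamma A+V)x\|\|Vx\|\ge\langle(\gamma A+V)x,Vx\rangle\ge(1+\alpha\gamma\ell^{-2})\|Vx\|^2.
\]
Hence $A+V/\gamma$ is $\rho$-admissible.

(ii): The matrix $W=\|A\|^2V/\alpha$ is $\rho$-admissible, because
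\[
\|Wx-Ax\|^2\le\|Wx\|^2-\|A\|^2\|x\|^2\le\Big(1-\frac{\alpha^2}{\ell^2\|A\|^2}\Big)\|Wx\|^2.\qedhere
\]
\end{proof}

\subsection{A Nonsymmetric Kernel Without Fill}

We now show that symmetry cannot be dropped from Theorem~\ref{t:sym} by passing from $LDL^\top$ to $LU$. Let $A=A'\oplus A'$; every symmetric system takes this form after doubling its unknowns. Identify $\R^n$ with $\mathbb C^{n/2}$, with inner product $\re(y^*x)$, so that $A$ acts as $A'$. Write $A'=E+E^\top$ with $E$ real and lower triangular.

The matrix $W$ below is an SSOR-type factorization with an imaginary shift. Complex shifts are a known way of stabilizing incomplete factorizations; see, e.g., \cite{OKS}.

\begin{theorem}\label{t:shift}
Suppose that $A=A'\oplus A'$ satisfies \eqref{norm}. Let $\tau\ge4\|E\|^2$ and
\[
W=\frac2{\mathrm i\tau}(E+\mathrm i\tau\Id)(E^\top+\mathrm i\tau\Id),\qquad V=W-A.
\]
Then $(F,V)$ is $\frac12$-strongly monotone, and $W$ is $\big(1-\frac1{25\tau^2}\big)$-admissible.
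\end{theorem}

\begin{proof}
Expanding the product gives
\[
V=A+2\mathrm i\tau\Id+\frac2{\mathrm i\tau}EE^\top.
\]
The last term has norm at most $\frac12$. Also $\langle Ax,\mathrm ix\rangle=0$, since $x^*Ax$ is real. Using $\|Ax\|\ge\|x\|$, we get
\[
\langle Ax,Vx\rangle\ge\|Ax\|^2-\tfrac12\|Ax\|\|x\|\ge\tfrac12\|x\|^2.
\]
Consequently $\|Wx\|^2\ge\|Vx\|^2+2\|x\|^2$. From $1\le\|A\|\le2\|E\|\le\sqrt\tau$ we obtain $\|W\|\le2\sqrt\tau+2\tau+\frac12\le5\tau$. Therefore
\[
\|Wx-Ax\|^2=\|Vx\|^2\le\Big(1-\frac2{25\tau^2}\Big)\|Wx\|^2,
\]
which implies the claim.
\end{proof}

\begin{corollary}
There is an absolute constant $\rho_0<1$ with the following property. Let $A$ be a matrix from Theorem~\ref{t:main}(i) with $\rho\ge\rho_0$, or a sufficiently large matrix from Theorem~\ref{t:main}(ii). Then there is a linear kernel $V$ such that $(F,V)$ is strongly monotone, $A+V$ is $\rho$-admissible and, after reordering the unknowns, $A+V$ is a product of two complex triangular matrices with at most $\nnz(A)+n$ nonzeros each.
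\end{corollary}

\begin{proof}
We choose the ordering as Oswald and Zhou \cite{OZ} do. By the paving theorem of Marcus, Spielman and Srivastava \cite{MSS}, there is an absolute integer $K$ such that the indices of any symmetric matrix $B$ with zero diagonal can be split into at most $K$ sets whose principal submatrices have norm at most $\|B\|/2$. List these sets consecutively. The part of $B$ below the diagonal blocks is a sum of fewer than $K$ submatrices, so its norm is at most $K\|B\|$. Repeating inside each nonzero block gives an ordering in which the lower triangular part of $B$ has norm at most $2K\|B\|$.

Apply this to the off-diagonal part of $A'$, whose norm is at most $2\kappa$. Then $\|E\|\le(4K+1)\kappa$. With $\tau=4\|E\|^2$, Theorem~\ref{t:shift} gives a contraction factor at most $1-c_0\kappa^{-4}$, where $c_0>0$ is absolute. In case (i) we have $\kappa\le2$, so we may take $\rho_0=1-c_0/16$. In case (ii), $c_0\kappa^{-4}\ge n^{-\delta}$ for large $n$.
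\end{proof}

This is consistent with Theorem~\ref{t:fill}: the entries that symbolic elimination reserves for this $W$ outside the two factors cancel exactly.

\section{Conclusion}\label{sec6}

For a fixed contraction factor, no choice of symmetric kernel reduces the worst-case size of the $LDL^\top$ factorization in (\textbf{GPPA}) by more than a constant factor. This holds even for almost orthogonal matrices with at most $n^{1+\eta}$ nonzeros. Nonsymmetric kernels obey the same bound for symbolic fill. After doubling the unknowns, however, one can define a nonsymmetric kernel through factors without fill, with contraction factor at most $1-c_0\kappa^{-4}$.

Two questions are left open. We do not know whether a nearly quadratic bound holds when both the condition number and the number of nonzeros in every row are bounded. Also, our examples are general symmetric indefinite systems, and we do not know whether similar bounds hold for the optimality systems of equality-constrained quadratic programs that have a minimizer.

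\end{document}
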